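# The Price of Swapping the Factors: How Large a Stochastic Factorization Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

The *stochastic-factorization trick* shrinks a Markov decision process (MDP) by writing its transition matrices as $\mathbf D\mathbf K^a$ and solving the model whose transition matrices are $\mathbf K^a\mathbf D$. The swap can distort the value function even when the factorization is exact. We ask how many states the reduced model needs for this distortion to be at most $\epsilon$.

Let the rewards of both models lie in $[0,1]$ and let $H=1/(1-\gamma)$. We show that an MDP with an exact factorization of order $k$ has an $\epsilon$-accurate one of order $k^{\lceil H^3\ln|A|/2\epsilon^2\rceil}$. Our main result is that this exponent is optimal up to a constant factor, even if the factorization is designed with knowledge of the optimal value function. The lower bound assumes that $\gamma\ge1/2$, that $\epsilon/H$ is below an absolute constant, and that each of $k$ and $|A|$ exceeds a fixed polynomial in $H^3/\epsilon^2$ and the logarithm of the other. It extends to approximate factorizations, and is tight when their fitting error is at most $\epsilon^2/H^2$. The hard instance can be built by kernel-based reinforcement learning. On it, every committee of small and sufficiently well-fitted reduced models unanimously rejects the optimal action.

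We also show that, for fixed $|A|\ge2$ and $\gamma\ge 1/2$, the worst-case order of an exact factorization with no distortion is $\Theta(k^{|A|})$.

## 1 Introduction

A common way to make reinforcement learning tractable is to replace a large model by a small one and to plan in the latter. Barreto, Precup and Pineau (2014) do this by factoring the transition matrices into two stochastic matrices and multiplying the factors in the opposite order. Applied to kernel-based reinforcement learning (KBRL), this trick yields their algorithm, kernel-based stochastic factorization (KBSF).

Their error bound has two parts. The first measures how well the factors reproduce the original MDP. The second, the "level of stochasticity" $\sigma(\mathbf D)$, is the price of the swap itself, and it remains when the factorization is exact. The agent of the reduced model sees which artificial state was drawn before it acts, and the original agent has no such information. This leaves a basic question open: if an MDP has a small exact factorization, does it also have a small factorization that is safe to swap?

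The existing bound is pessimistic. Starting from order $k$, it may certify only factorizations whose order is exponential in $k$. We show that order
$$k^{O\left(\ln|A|\,/\,((1-\gamma)^3\epsilon^2)\right)}$$
always suffices, with no restriction on $\sigma(\mathbf D)$.

We then show that the trick can go no further. For polynomially large $k$ and $|A|$, $\gamma\ge1/2$, and small $\epsilon(1-\gamma)$, we construct one MDP, with one reward function, on which this exponent is necessary. The result covers every factorization with rewards in $[0,1]$ that fits the MDP closely enough. Its artificial states need not be states of the problem, and they may mix the data differently under each action. In particular, for fixed $\gamma$ and $\epsilon$ in this range and $|A|=k$, the order required is $k^{\Theta(\log k)}$, so no polynomial suffices.

Section 2 fixes the notation. Section 3 gives the upper bound. Section 4 presents the lower bounds, starting with an elementary example that settles the case of few actions. Section 5 examines the assumptions and the consequences for model averaging. Section 6 reviews related work and Section 7 concludes.

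## 2 Background

### 2.1 Markov Decision Processes

We consider finite MDPs $M\equiv(S,A,\mathbf P^a,\mathbf r^a,\gamma)$ with $|S|=n$, $|A|\ge2$, $\mathbf r^a\in[0,1]^n$ and $0<\gamma<1$. Values lie in $[0,H]$, where $H=1/(1-\gamma)$. We write $T$ for the Bellman operator, $\mathbf v^*$ and $\mathbf Q^*$ for the optimal value functions, and $\Gamma$ for the row-wise maximum. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. We set $[q]=\{1,\dots,q\}$ and $z_-=\max(-z,0)$.

### 2.2 Stochastic Factorization

**Definition 1.** A *factorization* of $M$ of order $m$ consists of stochastic matrices $\mathbf D\in\mathbb R^{n\times m}$ and $\mathbf K^a\in\mathbb R^{m\times n}$ and vectors $\bar{\mathbf r}^a\in[0,1]^m$, for $a\in A$. Its *fitting error* is
$$H\max_a\|\mathbf r^a-\mathbf D\bar{\mathbf r}^a\|_\infty+\frac{\gamma H^2}{2}\max_a\|\mathbf P^a-\mathbf D\mathbf K^a\|_\infty ,$$
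and it is *exact* if this is zero. Let $\bar{\mathbf v}^*$ and $\bar{\mathbf Q}^*$ be the optimal value functions of the reduced MDP, which has transitions $\mathbf K^a\mathbf D$ and rewards $\bar{\mathbf r}^a$. The *value error* is $\|\mathbf v^*-\tilde{\mathbf v}\|_\infty$, where $\tilde{\mathbf v}=\Gamma\mathbf D\bar{\mathbf Q}^*$.

For fitting error $\xi$, Proposition 1 of Barreto et al. (2014) gives
$$\|\mathbf v^*-\tilde{\mathbf v}\|_\infty\le\xi+H^2\sigma(\mathbf D),\qquad\sigma(\mathbf D)=\max_s\,(1-\max_jd_{sj}).\tag{1}$$
Suppose that $\gamma\ge1/2$ and that the right-hand side is at most $\epsilon$. Then every row of $\mathbf P^a$ is within $\ell_1$ distance $4\epsilon/H^2$ of a row of $\mathbf K^a$. If the rows of $\mathbf P^a$ form a fine grid of distributions on $k$ states, a volume comparison forces $m\ge(H^2/C\epsilon)^{k-1}$ for an absolute constant $C$.

We will work instead with the monotone $\gamma$-contraction
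$$(\tilde T\mathbf v)_s=\sum_jd_{sj}\max_a\,(\bar{\mathbf r}^a+\gamma\mathbf K^a\mathbf v)_j .$$
By the Bellman equation of the reduced MDP, its fixed point is $\mathbf u\equiv\mathbf D\bar{\mathbf v}^*\in[0,H]^n$. The columns of $\bar{\mathbf Q}^*$ are $\bar{\mathbf r}^a+\gamma\mathbf K^a\mathbf u$.

**Lemma 1.** *If the fitting error is at most $\xi$, then*

*(a) $\|\mathbf D(\bar{\mathbf r}^a+\gamma\mathbf K^a\mathbf v)-(\mathbf r^a+\gamma\mathbf P^a\mathbf v)\|_\infty\le\xi/H$ for all $a$ and all $\mathbf v\in[0,H]^n$;*

*(b) $\mathbf v^*-\xi\le\tilde{\mathbf v}\le\mathbf u$.*

*Proof.* The rows of $\mathbf P^a-\mathbf D\mathbf K^a$ sum to zero, so we may subtract $H/2$ from $\mathbf v$. This gives (a). Convexity of the maximum and (a) give $\mathbf u\ge\tilde{\mathbf v}\ge T\mathbf u-\xi/H$. Iterating, $\mathbf u\ge\mathbf v^*-\xi$. Hence $\tilde{\mathbf v}\ge\mathbf v^*-\gamma\xi-\xi/H=\mathbf v^*-\xi$. ∎

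### 2.3 Kernel-Based Reinforcement Learning

KBRL (Ormoneit and Sen, 2002) builds an MDP from sample transitions $(s^a_i,r^a_i,\hat s^a_i)$. Each end state $\hat s^a_i$ is a separate state of the model. From $s$, action $a$ leads to $\hat s_i^a$ and pays $r_i^a$ with probability proportional to $\phi(\|s-s^a_i\|/\tau)$.

When the sampled rewards lie in $[0,1]$, KBSF computes a factorization of this model in the sense of Definition 1. At the sampled states, its batch version ranks actions by $\mathbf r^a+\gamma\mathbf P^a\tilde{\mathbf v}$. Its incremental version, once the reduced model is solved, ranks them by $\mathbf D\bar{\mathbf Q}^*$. We call these the two *action-value estimates* of a factorization.

## 3 Refining a Factorization

Suppose that $M$ has an exact factorization $\mathbf P^a=\mathbf E\mathbf L^a$, $\mathbf r^a=\mathbf E\mathbf c^a$ of order $k$. We call its $k$ artificial states *sites*, and we write $\mathbf e_s$ for the rows of $\mathbf E$.

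A *refinement* is a stochastic factorization $\mathbf E=\mathbf D\mathbf J$. It yields another exact factorization of $M$, with $\mathbf K^a=\mathbf J\mathbf L^a$ and $\bar{\mathbf r}^a=\mathbf J\mathbf c^a$. The refinement used below shows the agent $N$ independent sites, without revealing which of them will be used.

**Proposition 1.** *Let $M$ have an exact factorization of order $k$. Let $0<\epsilon\le H$ and $0\le\xi\le\epsilon$, and define*
$$\ell=\ln\min\{|A|,\,eH^2/\xi\},\qquad N=\lceil H^3\ell/(2\epsilon^2)\rceil .$$
*Then $M$ has a factorization of order at most $(4N+1)k^N$ with fitting error at most $\xi$ and value error at most $\epsilon$. For $\xi=0$ it is a refinement of order at most $k^N$ that depends only on $\mathbf E$ and $N$.*

*Proof.* Let $\theta=\sqrt{8\ell/(HN)}$ and define
$$\varphi(y)=\theta^{-1}\ln\big(1+(e^{\theta H}-1)\,y/H\big),\qquad y\in[0,H].$$
This function is increasing and concave, and $e^{\theta\varphi}$ is affine. Concavity and Hoeffding's lemma give $y\le\varphi(y)\le y+\theta H^2/8$. For $c\in[0,1]$ it follows that
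$$c+\gamma\varphi(y)\le(1-\gamma)\varphi(Hc)+\gamma\varphi(y)\le\varphi(c+\gamma y).$$

Put $\mathbf f=\varphi(\mathbf v^*)$ and $\mathbf y^a=\mathbf c^a+\gamma\mathbf L^a\mathbf f$. By Jensen's inequality and the last display, $\mathbf y^a\le\varphi(\mathbf c^a+\gamma\mathbf L^a\mathbf v^*)$ entrywise. Since $e^{\theta\varphi}$ is affine and increasing,
$$\sum_be_{sb}\exp(\theta y^a_b)\le\exp\big(\theta\varphi(Q^*(s,a))\big)\le\exp(\theta f_s).$$
Let $\mathbf p$ be the empirical distribution of $N$ independent sites drawn from $\mathbf e_s$. Then $\mathbb E\,\mathbf p=\mathbf e_s$ and
$$\mathbb E\exp\big(\theta N(\mathbf p\cdot\mathbf y^a-f_s)\big)\le1\qquad\text{for every }a.\tag{2}$$

Suppose first that $\ell=\ln|A|$. Take the possible values of $\mathbf p$ as the rows of $\mathbf J$, and the law of $\mathbf p$ as row $s$ of $\mathbf D$. Summing (2) over the actions and applying Jensen's inequality gives
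$$\tilde T\mathbf f\le\mathbf f+\ell/(\theta N).\tag{3}$$

Now suppose that $\ell=\ln(eH^2/\xi)$. From $s$, pass to the artificial state $(\mathbf p,\lambda)$ with $\lambda=\lceil\theta Nf_s\rceil$. Since $\theta NH\le4N$, there are at most $4N+1$ values of $\lambda$. At $(\mathbf p,\lambda)$, action $a$ has transition row $\mathbf p\mathbf L^a$ and reward $\mathbf p\cdot\mathbf c^a$, unless $\theta N\,\mathbf p\cdot\mathbf y^a>\lambda+\ell-1$. In that case it pays zero and leads to a state that minimizes $\mathbf f$. Then (3) holds by construction. By (2), each action is altered with probability at most $e^{1-\ell}=\xi/H^2$. The fitting error is therefore at most $\xi/H+\gamma\xi=\xi$.

In both cases, iterating (3) gives
$$\mathbf u\le\mathbf f+\frac{H\ell}{\theta N}\le\mathbf v^*+\frac{\theta H^2}8+\frac{H\ell}{\theta N}=\mathbf v^*+\sqrt{\frac{H^3\ell}{2N}}\le\mathbf v^*+\epsilon .$$
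Lemma 1(b) completes the proof. ∎

For fixed $|A|$, $\gamma$ and $\epsilon$, this order is polynomial in $k$, whereas (1) may require an exponential order. The rest of the paper asks whether a better factorization could lower the exponent.

## 4 Lower Bounds on the Order

### 4.1 Few actions

With few actions, knowing $\mathbf v^*$ helps: the distortion can be removed altogether.

**Proposition 2.** *(i) An MDP with an exact factorization of order $k$ has an exact factorization of order at most $\binom{k+|A|}{|A|}$ with zero value error.*

*(ii) Let $\gamma\ge1/2$, $2\le t\le|A|$ and $q\ge2$. There is an MDP with an exact factorization of order $tq+1$ for which every exact factorization of order $m\le q^t/(2t\max\{t,H\})$ has value error at least $\frac H{60}\min\{1,H/t\}$.*

*Proof.* (i) Let $\mathbf y^a=\mathbf c^a+\gamma\mathbf L^a\mathbf v^*$. Consider the pairs $(\mathbf p,z)$ such that $\mathbf p$ is a distribution on the sites and $z\ge\mathbf p\cdot\mathbf y^a$ for all $a$. They form a $k$-dimensional polyhedron with $k+|A|$ inequalities. It has at most $\binom{k+|A|}{k}$ vertices, all on its lower boundary. Each point $(\mathbf e_s,v^*_s)$ is on that boundary, so it is a convex combination of vertices. These combinations define a refinement with $\tilde T\mathbf v^*=\mathbf v^*$, and Lemma 1(b) applies.

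(ii) The MDP has *live* states $x\in[q]^t$ and *dead* states $(i,o)\in[t]\times[q]$. At $x$, action $a\le t$ pays $1$ and draws $i\in[t]$ uniformly. If $i=a$, it leads to the dead state $(a,x_a)$. Otherwise it leads to a uniformly random live state. Any further actions copy action $1$. Dead states pay $0$ and lead to $(1,1)$.

The pairs $(i,x_i)$, with one extra site for the dead states, give an exact factorization of order $tq+1$. Live states have value $H/(1+\gamma H/t)$.

Fix an exact factorization of order $m\le\delta q^t$, where $\delta=1/(2t\max\{t,H\})$. Say that $x$ *uses* $j$ if $d_{xj}>0$. Call a live state *exceptional* if it uses some $j$ that no other live state uses. At most a fraction $\delta$ of the live states are exceptional.

Let $x$ be live and not exceptional. Each $j$ that it uses is also used by some $x'\ne x$. Choose an action $a(j)\le t$ at whose coordinate $x$ and $x'$ differ. By exactness, row $j$ of $\mathbf K^{a(j)}$ is supported on states that this action reaches from both $x$ and $x'$. All such states are live. Exactness also gives $\bar r^{a(j)}_j=1$.

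Averaged with weights $d_{xj}$, these rows put mass at most $t\delta$ on exceptional states, since each of the $t$ actions contributes at most $\delta$. The minimum $u_0$ of $\mathbf u$ over non-exceptional live states thus satisfies $u_0\ge1+\gamma(1-t\delta)u_0$. With $\eta=\min\{1,\gamma H/t\}$, this gives
$$u_0-v^*_x\ge\frac H{1+\eta/2}-\frac H{1+\eta}\ge\frac{H\eta}6 .$$
Finally, $\tilde{\mathbf v}=T\mathbf u$ and $\mathbf u\ge\mathbf v^*$. Hence
$$\tilde v_x-v^*_x\ge\gamma\Big(1-\frac1t\Big)(1-\delta)\frac{H\eta}6\ge\frac H{60}\min\{1,H/t\}.\qquad∎$$

For fixed $|A|$ and $\gamma\ge1/2$, take $t=|A|$. The worst-case order of an exact factorization with zero value error is then $\Theta(k^{|A|})$. With $q=2$ and $t=|A|=H$, even an error below $H/60$ requires order $2^{\Omega(k)}$.

This argument depends on exact supports, and it yields an exponent of order at most $H^2/\epsilon$. Matching Proposition 1 takes a different construction.

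### 4.2 A controlled random walk

From now on, $\gamma\ge1/2$ and
$$R=\lceil\sqrt H\,\rceil,\qquad\beta=1000\,\epsilon/H^{3/2},\qquad r_h=(h+R)/(2R)\quad\text{for integers }|h|\le R .$$
A *table* is an array $w\in\{\pm1\}^{t\times q}$. For $x\in[q]^t$, let $w(x)=(w_{1,x_1},\dots,w_{t,x_t})$. Each action $a$ has a table $w^a$, and its *drift* $p_a(x)$ is the mean of the entries of $w^a(x)$. The symbols $\mathbb E_x$ and $\mathbb E_a$ denote uniform averages.

The walk has *positions* $(h,x)$, and $h$ is called the *level*. Every action pays $r_h$. If $|h|<R$, action $a$ draws $i\in[t]$ uniformly and moves to level $h+w^a_{i,x_i}$. Levels $\pm R$ are absorbing. In all cases the next $x$ is uniform.

Once $i$ is drawn, the outcome depends only on the action and the site $(h,i,x_i)$. The walk thus has an exact factorization of order $(2R+1)tq$. For numbers $U_{-R},\dots,U_R$, define
$$W_h(p,U)=r_h+\gamma\Big(\frac{1+p}2U_{h+1}+\frac{1-p}2U_{h-1}\Big).$$

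We need two lemmas, both proved in Appendix A.

**Lemma 2.** *Let $\epsilon\le H/2000$.*

*(a) Suppose $\mathbb E_x\max_a|p_a(x)|\le\beta/500$ at every level; the tables may depend on the level. Then $\mathbb E_x\,v^*(0,x)\le H/2+\epsilon$.*

*(b) Suppose $U_{\pm R}\ge Hr_{\pm R}-\epsilon/2$ and $U_h\ge W_h(\beta,U)-2\epsilon/H$ for $|h|<R$. Then $U_0\ge H/2+30\epsilon$.*

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$0<\beta\le1/C_0,\qquad C_0\le\Lambda\le|A|,\qquad q\ge(\beta^{-1}\ln|A|)^{C_0},\qquad|A|\ge(\beta^{-1}\ln q)^{C_0}.$$
*Then there are $t\le C_0\beta^{-2}\ln|A|$ and tables $w^a$ such that:*

*(a) $\mathbb E_x\max_a|p_a(x)|\le\beta/500$.*

*(b) Let $(d_{xj})$ be a stochastic matrix with rows indexed by $[q]^t$ and with $m\le q^{\ln\Lambda/(C_0\beta^2)}$ columns. Let $g_{ja}\in[0,1]$, and let $y:[-1,1]\to[0,1]$ be affine. If $|\sum_jd_{xj}g_{ja}-y(p_a(x))|\le\nu$ for all $x$ and $a$, then*
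$$\mathbb E_x\sum_jd_{xj}\max_ag_{ja}\ \ge\ y(\beta)-\Lambda\nu-\beta^2 .$$

Lemma 3 is the core of the paper. The best real action has an average drift of at most $\beta/500$, yet every small, well-fitted reduced model behaves as if an action with drift $\beta$ were available. Lemma 2 accumulates this advantage over the horizon.

### 4.3 Theoretical results

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $\gamma\ge1/2$, $0<\epsilon\le H/C$ and $0\le\xi\le\epsilon/C$. Let $k,|A|\ge2$ satisfy*
$$k\ge(H^3\epsilon^{-2}\ln|A|)^C,\qquad|A|\ge(H^3\epsilon^{-2}\ln k)^C,\tag{4}$$
*and put $\Lambda=\min\{|A|,\epsilon/\xi\}$. Then there are an MDP with an exact factorization of order $k$, and a state $s_0$ of it, such that every factorization with fitting error at most $\xi$ and order*
$$m\le k^{H^3\ln\Lambda/(C\epsilon^2)}$$
*satisfies the following.*

*(i) Its value error exceeds $\epsilon$.*

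*(ii) If $\xi\le\epsilon/|A|$, both of its action-value estimates rank action $1$ strictly last at $s_0$, although $Q^*(s_0,1)>Q^*(s_0,a)+\epsilon$ for all $a\ne1$.*

*The MDP can be taken to be KBRL's model for a set of transitions in $[0,1]^k$, with the Euclidean norm, $\phi(z)=e^{-z}$ or $\phi(z)=e^{-z^2}$, and $\tau$ sufficiently small.*

*Proof.* We may assume $\xi\ge\epsilon/|A|$, since raising $\xi$ to this value does not change $\Lambda$. We first build an MDP $M$ and prove the claims, with some slack, for fitting error up to $\xi'=3\xi/2$. We then pass to KBRL's model.

*The model.* Let $q=\lfloor\sqrt k\rfloor$. For $C$ large, Lemma 3 applies and its bound on the number of columns covers $m$. Moreover, $(2R+1)tq+3\le k$. Take the walk with the tables of that lemma. Add two positions, the *gate* and the *fork*, each with one site of its own. Add spare sites to bring the total to $k$.

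For each site and action, record the law of the next position as a *list* of $q^t$ equally likely entries. A *level-$h$ list* contains each position $(h,x)$ once. The lists are as follows.

- The sites of the walk have the level lists that its dynamics prescribe.
- The gate has a level-$0$ list for every action.
- At the fork, every action $a\ne1$ has a list of gates.
- At the fork, action $1$ has a fraction $\omega$ of its entries at level $R$ and the rest at level $-R$. Since $q^{-t}\le\gamma\epsilon/H$, we can arrange that $\gamma(H/2+10\epsilon)\le\omega H\le\gamma(H/2+11\epsilon)$.
- The spare sites have lists of forks.

Sites outside the walk pay zero. As in KBRL, every entry of every list is a separate state of $M$. From a state, we draw one of the sites of its position uniformly, and then a uniform entry of that site's list for the chosen action. Let $s_0$ be any state at the fork.

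*The value error.* Fix a factorization of order $m$ with fitting error at most $\xi'$. Let $U_h$ be the smallest average of $\mathbf u$ over a level-$h$ list. Such lists exist for all $h$, because Lemma 3(a) forces both signs to occur in the tables. Scale $\mathbf u$ down on each level-$h$ list so that its average there is exactly $U_h$, and call the result $\mathbf u'$. Then $0\le\mathbf u'\le\mathbf u$, and so $\mathbf u\ge\tilde T\mathbf u'$.

Take any level-$h$ list with $|h|<R$. Its rows of $\mathbf D$ are indexed by $x\in[q]^t$. At the state indexed by $x$, the vector $\mathbf r^a+\gamma\mathbf P^a\mathbf u'$ equals $W_h(p_a(x),U)$. By Lemma 1(a), we may apply Lemma 3(b) with
$$g_{ja}=(\bar{\mathbf r}^a+\gamma\mathbf K^a\mathbf u')_j/H,\qquad y(p)=W_h(p,U)/H,\qquad\nu=\xi'/H^2 .$$
Since the list was arbitrary,
$$U_h\ge W_h(\beta,U)-\Lambda\xi'/H-\beta^2H\ge W_h(\beta,U)-2\epsilon/H .$$
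Lemma 1(b) gives $U_{\pm R}\ge Hr_{\pm R}-\xi'$. Hence $U_0\ge H/2+30\epsilon$ by Lemma 2(b). At every gate state $s$, Lemmas 1(a) and 2(a) now give
$$\tilde v_s\ge\gamma U_0-\xi'/H\ge\gamma(H/2+29\epsilon),\qquad v^*_s\le\gamma(H/2+\epsilon).\tag{5}$$
The value error is therefore at least $14\epsilon$.

*The decision.* We have $Q^*(s_0,1)=\gamma\omega H\ge\gamma^2(H/2+10\epsilon)$. By (5), this exceeds $Q^*(s_0,a)$ by more than $2\epsilon$ for all $a\ne1$.

Now let $\xi=\epsilon/|A|$. Let $S_0$ be the set of states at level $-R$, and let $\mathbf z$ equal $0$ on $S_0$ and $H$ elsewhere. Then $\mathbf u\le\mathbf z+\max_{S_0}\mathbf u$, and $\mathbf r^a+\gamma\mathbf P^a\mathbf z$ vanishes on $S_0$. Bound the maximum in $\tilde T\mathbf z$ by the sum over actions and apply Lemma 1(a). This gives
$$\max_{S_0}\mathbf u\le|A|\xi'/H+\gamma\max_{S_0}\mathbf u ,$$
so $\max_{S_0}\mathbf u\le3\epsilon/2$.

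Recall that $\tilde{\mathbf v}\le\mathbf u$. Both estimates of action $1$ at $s_0$ are thus at most $\gamma^2(H/2+11\epsilon)+3\epsilon/2+\xi'/H$. By (5), both estimates of any other action are at least $\gamma^2(H/2+29\epsilon)-\xi'/H$. The difference is at least $2\epsilon$.

*KBRL's model.* Place the sites at the unit vectors of $\mathbb R^k$. Place each position at the indicator vector of its set of sites. Turn each list entry into a sample transition from its site to its position, with the corresponding action and reward.

Every site starts $q^t$ transitions of each action, so the total kernel weight of a site does not depend on the action. KBRL's model therefore has an exact factorization of order $k$ for every $\tau$.

A position with $t'$ sites is at squared distance $t'-1$ from those sites and $t'+1$ from all others. Hence KBRL's model converges entrywise to $M$ as $\tau\to0$. For small $\tau$, a factorization that fits it within $\xi$ fits $M$ within $\xi'$. The changes in $\mathbf r^a$, $\mathbf P^a$ and $\mathbf Q^*$ do not depend on the factorization, and the slack above absorbs them. ∎

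Let $m^*$ be the smallest order that guarantees fitting error at most $\xi$ and value error at most $\epsilon$ for every MDP with the given $|A|$ and $\gamma$ that has an exact factorization of order $k$. If $\xi\le\epsilon^2/H^2$, then $H^2/\xi\le(\epsilon/\xi)^2$, and Propositions 1 and 3 match.

**Corollary 1.** *Under the assumptions of Proposition 3, and for $0\le\xi\le\epsilon^2/H^2$,*
$$\ln m^*=\Theta\left(\frac{\ln k\,\cdot\,\ln\min\{|A|,\epsilon/\xi\}}{(1-\gamma)^3\,\epsilon^2}\right),$$
*with absolute implied constants.*

Proposition 2(i) shows that (4) must include some lower bound on $|A|$. That construction, however, uses $\mathbf v^*$. If the refinement is chosen from $\mathbf E$ alone, as in Proposition 1, two actions already force the full exponent. The proof is in Appendix A.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $|A|\ge2$, $\gamma\ge1/2$, $0<\epsilon\le H/C$ and $k\ge(H^3\epsilon^{-2}\ln|A|)^C$. Then there is a stochastic matrix $\mathbf E$ with $k$ columns such that every refinement of order $m\le k^{H^3\ln|A|/(C\epsilon^2)}$ has value error greater than $\epsilon$ for some choice of $\mathbf L^a$ and $\mathbf c^a$.*

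## 5 Discussion

### 5.1 Consequences for KBSF

Barreto et al. (2014) propose two directions for improving KBSF that bear on our results. The first is a better choice of representative states and kernel widths. Any such choice is a factorization in the sense of Definition 1. On the instance of Proposition 3, each choice of small order therefore fails either to fit KBRL's model or to recover its values.

The second is model averaging, which improved their results on an HIV treatment task. Proposition 3(ii) limits it in the worst case. If every member of a committee has small order and fitting error at most $\epsilon/|A|$, then every member ranks the optimal action last at $s_0$. Neither voting nor averaging action values can recover that action, however large the committee is.

### 5.2 The role of the assumptions

Some condition on the fitting error is necessary. Without one, two absorbing artificial states with rewards $0$ and $1$ reproduce any $\mathbf v^*$.

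Some bound on the artificial rewards is also necessary. Fix $a$ and consider the vectors $\mathbf y\in[0,H]^{|A|}$ whose largest entry is $y_a$. In the coordinates $y_a$ and $y_a-y_{a'}$, $a'\neq a$, they lie in $[0,H]^{|A|}$. They are therefore contained in a simplex at whose $|A|+1$ vertices entry $a$ is still largest.

Write each row $Q^*(s,\cdot)$ as a mixture of the vertices for an optimal action. Draw a vertex $\mathbf y$ from this mixture and, independently, a site $b$ from $\mathbf e_s$. Give the artificial state $(b,\mathbf y)$ the transitions of $b$ and the rewards $y_{a'}-\gamma(\mathbf L^{a'}\mathbf v^*)_b$. This reproduces $M$ exactly and satisfies $\tilde T\mathbf v^*=\mathbf v^*$, at order $k|A|(|A|+1)$. It does so by storing the solution in rewards of size $O(|A|H)$. KBSF cannot do this, since its rewards are averages of sampled ones.

Finally, our bounds concern the swap, and they do not say that planning is hard. One step of value iteration on $\mathbf E\mathbf L^a$ costs $O(nk|A|)$ operations and introduces no distortion. The kernel instance is also high-dimensional and uses a narrow kernel, so it does not conflict with KBSF's reported performance.

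## 6 Previous work

The trick was introduced for Markov chains by Barreto and Fragoso (2011). The closest result to ours is bound (1) of Barreto et al. (2014), which combines results of Whitt (1978) and of Sorg and Singh (2009).

Ávila Pires and Szepesvári (2016) give policy error bounds for the wider class of factored linear models, and show that their supremum-norm bounds are tight. Their main results assume that the compression commutes with the maximum over actions. We ask what order is needed for averaging and maximization to commute approximately.

Agarwal et al. (2020) separate the rank of a transition kernel from its nonnegative rank. In our examples the nonnegative rank is already small. Yang and Wang (2019) obtain polynomial sample bounds for feature-based transition models with anchor states, by methods that do not swap factors. The factor $H^3/\epsilon^2$ is familiar from the sample complexity of MDPs (Azar et al., 2013). Here it appears in the exponent of a model size. Overestimation caused by convex interpolation is classical for partially observable problems (Lovejoy, 1991).

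Several of our tools are borrowed. Replacing a distribution by a short empirical one is the method of Althöfer (1994) and Lipton et al. (2003), which Cheng et al. (2015) apply to signaling. The support argument in Proposition 2 is of the kind used by Yannakakis (1991).

The proof of Lemma 3 follows the strategy of Chan et al. (2013) and Kothari et al. (2017), who test small nonnegative factorizations against signed densities that are locally nonnegative. Its first step uses the decomposition into blockwise-dense distributions of Göös et al. (2015). We use their methods and not their theorems, because our columns are a small sample of tables and our slack matrix depends on the factorization. The sharp factor $\ln\Lambda$ comes from the signed density of Lemma 4.

We know of no earlier lower bound on the order needed for the swap to be accurate when a small exact factorization exists.

## 7 Conclusion

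The level of stochasticity in the error bound of the trick can be traded for a larger order, and we have determined the rate of this trade. In the regime of Corollary 1, exact factorizations need order $k^{\Theta(H^3\ln|A|/\epsilon^2)}$. Knowledge of the optimal value function changes only the constant in the exponent.

Two gaps remain. For $\epsilon^2/H^2<\xi\le\epsilon/C$, our exponents can differ by a factor of order $\ln(H^2/\epsilon)$. For unrestricted factorizations, we have not determined the exponent when $|A|$ grows but is too small for (4). Our constants are also large, and we have not tried to optimize them.

## Appendix A Theoretical Results

### A.1 Tools

Besides the inequalities of Hoeffding and Paley–Zygmund, we use the following consequence of symmetrization, contraction and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Let $w^a$, $a\in A$, be independent copies of a random variable $w$. Let $\mathcal F$ be a finite family of functions bounded by $b$ in absolute value, and let $\Phi$ be $1$-Lipschitz. Then
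$$\mathbb E\sup_{f\in\operatorname{conv}\mathcal F}\Big[\mathbb E_a\Phi(f(w^a))-\mathbb E_w\Phi(f(w))\Big]\le2b\sqrt{2\ln|\mathcal F|/|A|}.\tag{6}$$

On a cube of signs, $\mathbb E$ denotes the uniform average. We write $Z_\theta(z)=\prod_i(1+\theta z_i)$ for the density of independent signs with mean $\theta$. The next lemma builds a distribution of mean $\beta$ as a signed mixture of such densities. When $B$ is large, their means can be much smaller than $\beta$.

**Lemma 4.** *Let $B\ge1$, let $\ell\ge40$ be even, let $n_0\ge\ell$ be an integer, and let $0\le\beta\le\frac1{16}\sqrt{\ell/n_0}$. There are $\lambda_0,\dots,\lambda_\ell\in\mathbb R$ and $\theta_0,\dots,\theta_\ell\in[0,\frac1{2B}\sqrt{\ell/n_0}\,]$ such that*
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\theta_i=\beta,\qquad\sum_i|\lambda_i|\le(3B)^\ell,\qquad\sum_i\lambda_iZ_{\theta_i}\ge0\ \text{ on }\{\pm1\}^{n_0}.$$

*Proof.* Let $Y=z_1+\dots+z_{n_0}$ and $\eta=1/(2\sqrt{\ell n_0})$. Define
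$$f=1+B(e^{\eta Y/B}-1),\qquad F=f^\ell\ge0 .$$
We have $1+\eta Y\le f\le e^{\eta Y}$, where the second inequality is Bernoulli's. If $f<0$, then $y=-\eta Y>1$ and $|f|\le y\le e^{y^2-y}$. In all cases, therefore, $|f|\le\exp(\eta Y+\eta^2Y^2)$. The standard sub-Gaussian bound then gives
$$\mathbb E\big[Fe^{-\ell\eta Y}\big]\le\mathbb E\,e^{Y^2/(4n_0)}\le\sqrt2.\tag{7}$$

Let $\theta=\ell\eta/4$. Then $\mathbb E[Z_\theta f]\ge1+\eta\theta n_0=17/16$. By the inequalities of Jensen and Cauchy–Schwarz,
$$(17/16)^\ell\le\big(\mathbb E[Z_\theta|f|^{\ell/2}]\big)^2\le(1+\theta^2)^{n_0}\,\mathbb EF\le e^{\ell/64}\,\mathbb EF .$$
Hence $\mathbb EF\ge e^{\ell/24}$. Let $\pi$ have density $F/\mathbb EF$. Jensen's inequality and (7) give
$$\exp(-\ell\eta\,\mathbb E_\pi Y)\le\sqrt2\,e^{-\ell/24}\le e^{-\ell/32}.$$
Thus $\mathbb E_\pi Y/n_0\ge\frac1{16}\sqrt{\ell/n_0}\ge\beta$.

With $\theta_i=\tanh(i\eta/B)$, the binomial theorem yields
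$$F=\sum_{i=0}^\ell\binom\ell iB^i(1-B)^{\ell-i}\cosh^{n_0}(i\eta/B)\,Z_{\theta_i}.$$
The absolute values of the coefficients sum to at most $(2B)^\ell e^{\ell/8}\le(3B)^\ell$. Divide by $\mathbb EF\ge1$. Then take a convex combination with $Z_{\theta_0}=1$ to lower the mean to exactly $\beta$. ∎

### A.2 Proofs

**Proof of Lemma 2.** Writing $U_h=Hr_h+\Delta_h$, we have
$$W_h(p,U)=Hr_h+\frac{\gamma pH}{2R}+\gamma\Big(\frac{1+p}2\Delta_{h+1}+\frac{1-p}2\Delta_{h-1}\Big).\tag{8}$$

(a) Take $U_h=\mathbb E_xv^*(h,x)$. Then $\Delta_{\pm R}=0$, and $U_h=\mathbb E_x\max_aW_h(p_a(x),U)$ for $|h|<R$. By (8),
$$\max_h\Delta_h\le\frac{\beta H}{1000R}+\gamma\max_h\Delta_h .$$
So $\max_h\Delta_h\le\beta H^{3/2}/1000=\epsilon$.

(b) Let $(\mathcal A\Delta)_h=\frac{1+\beta}2\Delta_{h+1}+\frac{1-\beta}2\Delta_{h-1}$. Since $R\le2\sqrt H$ and $\gamma\ge1/2$, equation (8) gives $\Delta\ge123\epsilon/H+\gamma\mathcal A\Delta$ for $|h|<R$.

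Let $f_h=1-h^2/R^2$. Since $\beta R\le1$, we have $f_h-(\mathcal Af)_h=(1+2\beta h)/R^2\le3/H$. Hence $f-\gamma\mathcal Af\le4/H$.

The function $\zeta=\Delta+\epsilon/2-\frac{123}4\epsilon f$ is thus nonnegative at $\pm R$ and satisfies $\zeta\ge\gamma\mathcal A\zeta$ elsewhere. Its minimum cannot be negative. So $\Delta_0\ge123\epsilon/4-\epsilon/2>30\epsilon$. ∎

**Proof of Lemma 3.** Set
$$\rho=\beta/2000,\qquad t=\lceil8\rho^{-2}\ln|A|\rceil,\qquad B=10^7 .$$
Let $\ell$ be the largest even integer with $(3B)^\ell\le\Lambda^{1/10}$, and let $N=\lfloor\ell/(512\beta^2)\rfloor$. For $C_0$ large, the hypotheses give
$$\ell\ge40,\qquad2\ell\le N\le t/2,\qquad m\le q^{N/8},\qquad q^{1/8}\ge3B,$$
and
$$\delta\equiv3tq^{-1/4}+2|A|^{-0.9}+4|A|^{-0.3}\sqrt{t\ln q}\ \le\ \beta^2/24 .$$

Apply Lemma 4 with $n_0=2N$. This is allowed because $16\beta\le\sqrt{\ell/n_0}\le23\beta$, and it gives $\theta_i\le\min\{\rho/100,1/(2B)\}$. Define $\Psi=\sum_i\lambda_iZ_{\theta_i}$ on the larger cube $\{\pm1\}^t$, and let $\bar z$ be the mean of the coordinates of $z$. Then $\mathbb E\Psi=1$ and $\mathbb E[\Psi\bar z]=\beta$. Although $\Psi$ may be negative, its marginal on any set of at most $2N$ coordinates is a probability density.

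*Step 1: spread distributions barely see the negative part of $\Psi$.* Call a distribution $\mu$ on $[q]^t$ *spread* if $\mu(x)\le q^{N/4-t}$ for all $x$. We claim that, for a spread $\mu$ and a uniformly random table $w$,
$$\mathbb E_w\big(\mathbb E_{x\sim\mu}\Psi(w(x))\big)_-\le3tq^{-1/4}.\tag{9}$$

Start with $\mathcal X=[q]^t$. While $\mu(\mathcal X)\ge q^{-N/4}$, choose an inclusion-maximal $I\subseteq[t]$ such that $\mu(x_I=o\mid\mathcal X)\ge q^{-|I|/2}$ for some $o$. The empty set qualifies, so such an $I$ exists. Remove the piece $\mathcal X\cap\{x_I=o\}$ from $\mathcal X$ and repeat.

Let $\mu'$ be $\mu$ conditioned on one such piece. From
$$q^{-N/4-|I|/2}\le\mu(x_I=o)\le q^{N/4-|I|}$$
we get $|I|\le N$. By maximality, for every $I'$ disjoint from $I$, each value of $x_{I'}$ has $\mu'$-probability at most $q^{-|I'|/2}$.

Now expand
$$\Psi(z)=\sum_{I'\subseteq[t]\setminus I}\Psi_{I'}(z_I)\prod_{i\in I'}z_i,\qquad\Psi_{I'}(z_I)=\sum_i\lambda_i\theta_i^{|I'|}Z_{\theta_i}(z_I).$$
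We have $\Psi_\emptyset\ge0$. We also have $\mathbb E|\Psi_{I'}|\le1$ for every $I'$, for the following reasons.

- If $|I'|\le N$, then $\Psi_{I'}$ is a conditional expectation of a sign times the marginal of $\Psi$ on $I\cup I'$. That marginal is a probability density.
- If $|I'|>N$, then $\mathbb E|\Psi_{I'}|\le(3B)^\ell(2B)^{-2\ell}\le1$.

Put $\chi_{I'}(w)=\mathbb E_{x\sim\mu'}\prod_{i\in I'}w_{i,x_i}$. Its second moment is the probability that two independent samples from $\mu'$ agree on $I'$. Hence $\mathbb E|\chi_{I'}|\le q^{-|I'|/4}$. On the piece, $z_I=(w_{i,o_i})_{i\in I}$ does not vary with $x$. It is uniform and independent of $\chi_{I'}$. Therefore
$$\mathbb E_w\big(\mathbb E_{x\sim\mu'}\Psi(w(x))\big)_-\le\sum_{I'\ne\emptyset}q^{-|I'|/4}\le(1+q^{-1/4})^t-1\le2tq^{-1/4}.$$
The part of $\mu$ left at the end contributes at most $q^{-N/4}(3B)^\ell\le q^{-1/4}$. Since the negative part is subadditive, (9) follows.

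*Step 2: choosing the tables.* Let $\psi=\Psi\cdot\mathbf 1[|\bar z|\le\rho]$. Since $Z_\theta(z)\le e^{\theta t\bar z}$ and $t\rho^2\le9\ln|A|$,
$$|\psi|\le\Lambda^{1/10}e^{t\rho^2/100}\le|A|^{1/5}.$$
Under each $Z_{\theta_i}$, Hoeffding's inequality bounds the probability of $|\bar z|>\rho$ by $2e^{-t\rho^2/8}\le2/|A|$. So $\mathbb E|\Psi-\psi|\le2|A|^{-0.9}$.

Draw the tables independently and uniformly, and write $\psi_a(x)=\psi(w^a(x))$. Define
$$X_1=\sup_{\mu\text{ spread}}\mathbb E_a\big(\mathbb E_{x\sim\mu}\psi_a(x)\big)_-,\qquad X_2=\max_x|\mathbb E_a\psi_a(x)-1|,$$
$$X_3=\max_x|\mathbb E_a\psi_a(x)p_a(x)-\beta|,\qquad X_4=\max_x\mathbb E_a|\psi_a(x)|,\qquad X_5=\mathbb E_x\max_a|p_a(x)|.$$

For each of $X_1,\dots,X_4$, apply (6) to a family of at most $2q^t$ functions indexed by $x$ and a sign. Take $\Phi$ to be the negative part for $X_1$, the identity for $X_2$ and $X_3$, and the absolute value for $X_4$. Together with (9) and the truncation bound, this gives
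$$\mathbb EX_1,\ \mathbb EX_2,\ \mathbb EX_3\le\delta,\qquad\mathbb EX_4\le2(3B)^\ell .$$
Hoeffding's inequality and a union bound give $\mathbb EX_5\le\rho+2|A|^{-3}\le2\rho$. By Markov's inequality, the three conditions
$$X_1+X_2+X_3\le\beta^2/2,\qquad X_4\le20(3B)^\ell,\qquad X_5\le4\rho$$
fail with probabilities at most $1/4$, $1/10$ and $1/2$. Fix tables that satisfy all three. The last condition is part (a).

*Step 3: testing the matrix.* Draw $x$ uniformly and then $j$ with probability $d_{xj}$. Let $\pi_j$ be the probability of $j$, and let $\mu_j$ be the conditional law of $x$ given $j$. If $\pi_j\ge q^{-N/4}$, then $\mu_j$ is spread. The other $j$ have total probability at most $mq^{-N/4}\le q^{-N/8}$.

Let $G_j=\max_ag_{ja}$ and $G(x)=\sum_jd_{xj}G_j$. Consider
$$\Sigma=\mathbb E_x\mathbb E_a\,\psi_a(x)\sum_jd_{xj}(G_j-g_{ja})=\sum_j\pi_j\,\mathbb E_a\Big[(G_j-g_{ja})\,\mathbb E_{x\sim\mu_j}\psi_a(x)\Big].$$
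Since $0\le G_j-g_{ja}\le1$, the second expression gives
$$\Sigma\ge-X_1-X_4\,q^{-N/8}\ge-X_1-20q^{-\ell/8}\ge-X_1-\beta^2/2 .$$
We have $|G(x)-y(0)|\le1$, and the slope of $y$ is at most $1$ in absolute value. The first expression therefore gives
$$\Sigma\le\mathbb E_x\mathbb E_a\,\psi_a(x)\big(G(x)-y(p_a(x))\big)+X_4\nu\le\mathbb E_xG(x)-y(\beta)+X_2+X_3+X_4\nu .$$
Finally, $X_4\le20\Lambda^{1/10}\le\Lambda$. Comparing the two bounds on $\Sigma$ proves (b). ∎

**Proof of Proposition 4.** Set
$$q=\lfloor\sqrt k\rfloor,\qquad t=\lceil10^6\beta^{-4}\ln|A|\rceil,\qquad A'=\lfloor|A|/2\rfloor,$$
$$n_1=\lfloor(88\beta)^{-2}\rfloor,\qquad n_2=\max\{1,\lfloor\log_{11}A'\rfloor\},\qquad N=n_1n_2 .$$
The states are the positions of the walk and one gate, which pays zero and leads to a uniform position at level $0$. Let $\mathbf E$ send $(h,x)$ uniformly to its $t$ sites, and the gate to a site of its own. This matrix does not depend on the tables. For $C$ large it has at most $k$ columns, and we pad it with zero columns. We also have $m\le q^N/2$.

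Fix a refinement $\mathbf E=\mathbf D\mathbf J$ and a level $h$. If $(h,x)$ uses $j$, then the row $\mathbf J_j$ is supported on the sites of $(h,x)$. A row with more than $N$ nonzero entries is thus used by at most a fraction $q^{-N}$ of the $x$. So at least half of the $x$ use only rows with at most $N$ nonzero entries.

Draw $w^1,\dots,w^{A'}$ independently and uniformly, and view them as vectors on the sites of level $h$. The quantity $\mathbb E\max_{a\le A'}|\mathbf J_j\cdot w^a|$ is a convex and symmetric function of $\mathbf J_j$. For a row with at most $N$ nonzero entries, it is therefore at least its value at the uniform distribution on $N$ sites.

Split these $N$ sites into $n_2$ blocks of size $n_1$. By the Paley–Zygmund inequality and symmetry, each block sum is at least $\sqrt{n_1}/2$ with probability at least $3/32>1/11$. With probability at least $1/11$, this happens in all blocks for some $a\le A'$. The quantity above is hence at least $1/(22\sqrt{n_1})\ge4\beta$. Consequently,
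$$X=\mathbb E_x\sum_jd_{(h,x),j}\max_{a\le A'}|\mathbf J_j\cdot w^a|$$
lies in $[0,1]$ and has mean at least $2\beta$. So $\Pr(X\ge\beta)\ge\beta$.

On the other hand, $\mathbb E_x\max_{a\le A'}|p_a(x)|$ has mean at most $\sqrt{2\ln|A|/t}$. It exceeds $\beta/500$ with probability less than $\beta$. At each level we can thus fix tables for which $X\ge\beta$ and the hypothesis of Lemma 2(a) holds.

Give the remaining actions the tables $-w^1,\dots,-w^{A'}$, and a copy of $w^1$ if $|A|$ is odd. This determines $\mathbf L^a$ and $\mathbf c^a$. Let $U_h=\mathbb E_x\,u_{(h,x)}$. Because the tables come in opposite pairs, for $|h|<R$ we have
$$U_h=W_h(0,U)+\frac\gamma2\,|U_{h+1}-U_{h-1}|\,X\ \ge\ W_h(\beta,U).$$
Also $U_{\pm R}\ge Hr_{\pm R}$ by Lemma 1(b). At the gate, Lemma 2 gives $\tilde v=\gamma U_0\ge\gamma(H/2+30\epsilon)$ and $v^*\le\gamma(H/2+\epsilon)$. The difference exceeds $\epsilon$. ∎

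## References

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*, 2020.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

B. Ávila Pires and Cs. Szepesvári. Policy error bounds for model-based reinforcement learning with factored linear models. In *COLT*, 2016.

M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

A. Barreto and M. Fragoso. Computing the stationary distribution of a finite Markov chain through stochastic factorization. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

A. Barreto, D. Precup, and J. Pineau. Practical kernel-based reinforcement learning. arXiv:1407.5358, 2014.

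S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. In *FOCS*, 2013.

Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng. Mixture selection, mechanism design, and signaling. In *FOCS*, 2015.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. In *STOC*, 2015.

P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM Conference on Electronic Commerce*, 2003.

W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39, 1991.

D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49, 2002.

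S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

J. Sorg and S. Singh. Transfer via soft homomorphisms. In *AAMAS*, 2009.

W. Whitt. Approximations of dynamic programs, I. *Mathematics of Operations Research*, 3, 1978.

L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. In *ICML*, 2019.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
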